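# Global Stability in Multivariate Rational Inattention

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study the optimal posterior covariance matrix in the linear-quadratic-Gaussian rational inattention problem with discounted information costs. Coefficients are time invariant, priors are nondegenerate, and the discount factor is any number in $(0,1)$. The optimal paths from all priors converge geometrically to one steady state if and only if every nonstable mode of the state affects the loss and every unit-root mode is hit by shocks. Under these two conditions, a damped reverse water-filling iteration computes the steady state from any nondegenerate initial covariance guess. If the shock covariance matrix is also nonsingular, I obtain an explicit rate of convergence for the optimal paths and an explicit bound on the distance between the steady state and the golden rule.

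*Keywords:* Rational Inattention, Turnpike, Steady State, Reverse Water-Filling, Detectability

*JEL Classifications:* C61, C62, D83.

## 1 Introduction

Dynamic models of rational inattention (RI) in the tradition of Sims (2003, 2011) are usually solved at a steady state. This practice presumes that there is only one steady state and that an optimizing agent approaches it. Neither is obvious with several state variables, because past learning affects which combinations of states are worth learning about today. Convexity does not settle the matter: discounted convex programs can have several steady states, cycles, or chaotic solutions (Boldrin and Montrucchio (1986)).

Miao, Wu, and Young (2020), henceforth MWY, develop a general method for the linear-quadratic-Gaussian case. They give a convex dynamic programming representation (their Proposition 2) and prove that value function iteration converges (Proposition 9). They also solve a static proxy for the steady state, the golden rule, when the transition matrix is a stable multiple of the identity (Proposition 4). Convergence of the optimal covariance path itself is checked numerically.

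My first and main contribution is to determine when this convergence is global and geometric. For time-invariant coefficients, nondegenerate priors, and any discount factor in $(0,1)$, Proposition 2 gives two eigenvector conditions that are jointly necessary and sufficient. The transition matrix may be explosive, the loss and shock matrices may be singular, and the no-forgetting constraints may bind in any pattern.

My second contribution is computational. Under the same conditions, Proposition 3 characterizes the steady state by two water-filling equations and proves that a damped iteration on them converges.

My third contribution is quantitative. If shocks are also nonsingular, Proposition 4 gives an explicit global convergence factor and bounds the error of the golden rule. Proposition 5 replaces MWY's pointwise convergence of policy functions by a geometric bound that is uniform over all priors.

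I now turn to related work. The published version, Miao, Wu, and Young (2022), establishes convexity under the nondegeneracy condition used below. That article and Afrouzi and Yang (2021) compute solutions from first-order conditions. The spectral form of those conditions in Proposition 1 is due to Afrouzi and Yang, and my iteration is a variant of theirs. Maćkowiak, Matějka, and Wiederholt (2018) and Jurado (2023) study stationary formulations. Building on Tanaka et al. (2017), Stavrou, Tanaka, and Tatikonda (2017) show that the average value of an undiscounted rate-distortion problem converges to that of a stationary program. Davies (2026) derives the steady state of a scalar model with linear precision costs. I know of no earlier proof, for a general transition matrix, that the discounted steady state is unique or stable, or that such an iteration converges.

My Lyapunov function is of the value-loss type used by Cass and Shell (1976) and Brock and Scheinkman (1976). Montrucchio (1995) derives a turnpike theorem from curvature bounds on the value function. These results trade curvature against discounting. No such trade-off arises here, because the RI value function is concave in the prior but becomes convex once the prior's entropy is subtracted. That filtering contracts an invariant distance between covariance matrices goes back to Bougerol (1993).

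## 2 Information Choice under Rational Inattention

### 2.1 Setup

The state has dimension $n$, transition matrix $A$, and shock covariance matrix $W\succeq0$. Let $X_t$ and $\Sigma_t$ be its prior and posterior covariance matrices. MWY reduce both control and tracking problems to the following one, in which $\Omega\succeq0$ weights estimation errors and $\lambda>0$ is the price of information.

**Problem 1** *Given $X_0\succ0$ and $T\le\infty$, minimize*

$$\sum_{t=0}^T\beta^t\Big[\operatorname{tr}(\Omega\Sigma_t)+\frac\lambda2\big(\log\det X_t-\log\det\Sigma_t\big)\Big]$$

*subject to $0\prec\Sigma_t\preceq X_t$ and $X_{t+1}=A\Sigma_tA'+W$.*

Throughout I assume

$$0<\beta<1,\qquad AA'+W\succ0. \tag{1}$$

The second condition says exactly that the priors remain nonsingular. Dividing the objective by $\lambda/2$, I normalize $\lambda=2$. The horizon is infinite unless stated otherwise. The signal-to-noise ratio is $\Phi_t=\Sigma_t^{-1}-X_t^{-1}$.

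Write $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices, and $\|\cdot\|$ for the Frobenius norm. For $X,\tilde X\succ0$, define

$$D(X,\tilde X)=\langle X-\tilde X,\tilde X^{-1}-X^{-1}\rangle=\sum_i\frac{(r_i-1)^2}{r_i},$$

where the $r_i$ are the eigenvalues of $\tilde X^{-1}X$. For singular matrices with a common range, compute $D$ on that range. This is twice the sum of the two Kullback–Leibler divergences between $N(0,X)$ and $N(0,\tilde X)$. The data processing inequality (Cover and Thomas (2006)) therefore gives, for any matrix $K$ and any $V\succeq0$,

$$D(KXK'+V,\,K\tilde XK'+V)\le D(X,\tilde X). \tag{2}$$

When comparing two versions $Z,\tilde Z$ of an object, I write $\Delta Z=Z-\tilde Z$ and $D[Z]=D(Z,\tilde Z)$.

### 2.2 Reverse Water-Filling

Let $f(d)=1/\max(1,d)$ act on symmetric matrices through their eigenvalues. For $X,\Theta\succeq0$, define

$$\mathcal S(X,\Theta)=X^{1/2}f\big(X^{1/2}\Theta X^{1/2}\big)X^{1/2}.$$

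This matrix has the same range as $X$. It is the known static solution for prior $X$ and loss matrix $\Theta$ (MWY, Section 3.3). Call a quadruple $(X,\Sigma,\Theta,M)$ of symmetric matrices *complementary* if

$$0\prec\Sigma\preceq X,\qquad \Lambda\equiv X^{-1}-M=\Sigma^{-1}-\Theta\succeq0,\qquad\langle\Lambda,X-\Sigma\rangle=0.$$

**Lemma 1** *(i) Any two complementary quadruples satisfy*

$$D[X]+\langle\Delta X,\Delta M\rangle\ge D[\Sigma]+\langle\Delta\Sigma,\Delta\Theta\rangle. \tag{3}$$

*(ii) For $X\succ0$ and $\Theta\succeq0$, a quadruple is complementary if and only if $\Sigma=\mathcal S(X,\Theta)$ and $M=\mathcal S(\Theta,X)$.*

*(iii) If in (i) the matrices $\Theta,\tilde\Theta\succeq0$ have the same range, then $D[\Sigma]+D[M]\le D[X]+D[\Theta]$.*

All proofs are in the Appendix.

### 2.3 Optimality Conditions

Let $\mathcal V(X_0)$ be the value of Problem 1.

**Proposition 1** *For every $T\le\infty$, the function $\mathcal V$ is finite, nondecreasing, concave, and differentiable, and $\mathcal V-\log\det$ is convex. There is a unique optimal path. Along it there are matrices $M_t\succeq0$ such that*

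$$(X_t,\Sigma_t,\Theta_t,M_t)\text{ is complementary},\qquad\Theta_t=\Omega+\beta A'M_{t+1}A. \tag{4}$$

*Here $M_t=\nabla\mathcal V(X_t)$ if $T=\infty$, and $M_{T+1}=0$ if $T<\infty$.*

For two feasible paths satisfying (4), define

$$y_t=-\langle\Delta X_t,\Delta M_t\rangle,\qquad u_t=D[X_t]-y_t.$$

Since $\langle\Delta\Sigma_t,\Delta\Theta_t\rangle=-\beta y_{t+1}$, inequalities (3) and (2) give

$$u_t\ \ge\ D[\Sigma_t]-\beta y_{t+1}\ \ge\ (1-\beta)D[\Sigma_t]+\beta u_{t+1}. \tag{5}$$

For two infinite-horizon optimal paths, convexity of $\mathcal V-\log\det$ gives $u_t\ge0$. The outer inequality in (5) would still let $u_t$ grow like $\beta^{-t}$. But concavity of $\mathcal V$ gives $y_t\ge0$, and so

$$u_t-u_{t+1}\ge D[\Sigma_t]-D[X_{t+1}]+(1-\beta)y_{t+1}\ge0.$$

Discounting thus enters with a favorable sign. This is the idea behind the main result.

## 3 The Steady State

### 3.1 Global Convergence

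In the following assumptions, $v$ ranges over nonzero complex vectors.

**Assumption 1** *There is no $v$ with $Av=\mu v$, $|\mu|\ge1$, and $\Omega v=0$.*

**Assumption 2** *There is no $v$ with $A'v=\mu v$, $|\mu|=1$, and $Wv=0$.*

Assumption 1 is detectability: every nonstable mode affects the loss. Assumption 2 says that every unit-root mode is hit by shocks. Both hold if $A$ is stable, meaning that its eigenvalues have modulus below one. The second holds if $W\succ0$. Analogous conditions govern the Kalman filter with a fixed signal (de Souza, Gevers, and Goodwin (1986)).

Let $\mathcal R$ be the sum of two subspaces of $\mathbb R^n$. The first is the reachable subspace $\sum_{j\ge0}\operatorname{range}(A^jW)$. The second is the explosive subspace of $A$, that is, its invariant subspace for the eigenvalues of modulus above one.

**Proposition 2 (Main result)** *Under (1), the following are equivalent.*

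*(a) There is a matrix $\Sigma^*$ such that, for every $X_0\succ0$, the optimal path satisfies $\|\Sigma_t-\Sigma^*\|\le Cr^t$ for some $C<\infty$ and $r\in(0,1)$, which may depend on $X_0$.*

*(b) Assumptions 1 and 2 hold.*

*In that case $\Sigma^*$ and $X^*\equiv A\Sigma^*A'+W$ both have range $\mathcal R$.*

For given $(A,W,\Omega)$, condition (b) involves neither the discount factor nor the price of information. Under it, no degree of impatience can produce attention cycles or a lasting effect of the initial covariance matrix.

### 3.2 Computation

Let the columns of $E$ be an orthonormal basis of $\mathcal R$, and write $\bar B=E'BE$ for any $n\times n$ matrix $B$. When $\mathcal R=\mathbb R^n$, for instance when $W\succ0$, take $E=I$ and ignore the bars. For $X\succ0$ and $\Theta\succeq0$ of order $\dim\mathcal R$, define

$$\mathbf T(X,\Theta)=\Big(\bar W+\bar A\,\mathcal S(X,\Theta)\bar A',\ \ \bar\Omega+\beta\bar A'\mathcal S(\Theta,X)\bar A\Big).$$

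**Proposition 3** *Suppose that Assumptions 1 and 2 hold.*

*(i) The map $\mathbf T$ has a fixed point. Every fixed point satisfies $EXE'=X^*$ and $E\,\mathcal S(X,\Theta)E'=\Sigma^*$.*

*(ii) Let $z_0=(X,\bar\Omega)$ for any $X\succ0$, and let $z_{k+1}=(1-\alpha)z_k+\alpha\mathbf T(z_k)$ for any $\alpha\in(0,1)$. Then $E\,\mathcal S(z_k)E'\to\Sigma^*$. If $W\succ0$, one may also take $\alpha=1$.*

Each step needs only eigendecompositions and matrix products.

### 3.3 Speed of Convergence and the Golden Rule

MWY's golden rule solves

$$\min_{0\prec\Sigma\preceq A\Sigma A'+W}\ \operatorname{tr}\big[(\Omega+(1-\beta)A'PA)\Sigma\big]+\log\det(A\Sigma A'+W)-\log\det\Sigma. \tag{6}$$

Here $P\succeq0$ is the full-information value matrix in normalized units, and $P=0$ in tracking problems.

**Proposition 4** *Suppose that $W\succ0$ and Assumption 1 holds. Let $q\in[0,1)$ be the largest eigenvalue of $I-(X^*)^{-1}W$.*

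*(i) For every $X_0\succ0$ and $t\ge0$,*

$$D(\Sigma_t,\Sigma^*)\le\frac{q^t}{1-\beta q}\,D(X_0,X^*).$$

*(ii) Every solution $\Sigma^g$ of (6) satisfies*

$$D(\Sigma^g,\Sigma^*)^{1/2}\le(1-\beta)\frac{\sqrt q}{1-q}\Big(\sqrt n+\big\|(X^*)^{1/2}P(X^*)^{1/2}\big\|\Big).$$

*(iii) For fixed $(A,W,\Omega)$, both $X^*$ and $1/(1-q)$ are bounded over $\beta\in(0,1)$.*

The factor $q$ is the largest share of steady-state prior variance inherited from the previous period. It cannot be lowered in general. If $n=1$, $\Omega=0$, and $0<|A|<1$, then $q=A^2$, and $D(\Sigma_t,\Sigma^*)/D(X_0,X^*)\to q^t$ as $X_0\to\infty$.

### 3.4 Finite Horizons

**Proposition 5** *Under (1) alone, let $\Sigma_t^T$ and $\Sigma_t$ be the optimal paths for horizons $T$ and $\infty$ from the same $X_0\succ0$. Then*

$$\sum_{t=0}^T\beta^tD(\Sigma_t^T,\Sigma_t)\le\frac{n\beta^{T+1}}{1-\beta}.$$

The term $t=0$ shows that the policy functions in MWY's Proposition 9 satisfy $D(h_k(\Sigma),h(\Sigma))\le n\beta^{k+1}/(1-\beta)$ for all $\Sigma\succ0$. Under Assumptions 1 and 2, Propositions 2 and 5 together show that a long finite-horizon path stays close to $\Sigma^*$ except near its two ends.

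## 4 Applications

The assumptions hold in each of the three decision problems in MWY's Section 5, once known constant states are dropped.

- **Price setting.** For a given stationary aggregate price process, $A$ is stable and invertible. The singularity of $W$ is no obstacle.
- **Consumption and saving.** Here $W\succ0$. The only nonstable eigenvector is the wealth direction, and it affects the loss because consumption depends on wealth.
- **Investment.** The matrix $A$ is stable and $W\succ0$.

Each problem therefore has a unique, globally stable steady state. For the two-shock example in their Section 4, with $\beta=0.9$ and $\lambda=2$, their reported steady state gives $q\approx0.77$.

Uniqueness can fail without discounting. Suppose the agent tracks last period's shock:

$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad W=\operatorname{diag}(1,0),\qquad\Omega=\operatorname{diag}(0,2).$$

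Both assumptions hold. The undiscounted stationary objective is

$$2\Sigma_{22}+\log\Sigma_{11}-\log\det\Sigma\ \ge\ 2\Sigma_{22}-\log\Sigma_{22},$$

so every $\operatorname{diag}(s,1/2)$ with $1/2\le s\le1$ is optimal. A perfectly patient agent does not care when it learns. For $\beta<1$, the pair $(I,\operatorname{diag}(\beta,2))$ is a fixed point of $\mathbf T$, and the unique steady state is $\operatorname{diag}(1,1/2)$.

## 5 Conclusion

With discounted information costs and nondegenerate priors, two eigenvector conditions determine whether optimal posterior covariances converge geometrically to a common limit. The results do not cover period-by-period capacity constraints or the uniqueness of equilibria with price feedback. When $W$ is singular, the rate I obtain is not explicit.

## Appendix: Proofs

A dagger denotes conjugate transposition and a prime denotes plain transposition. For symmetric $H$, the quantity $\operatorname{tr}(HUHV)$ is nonnegative and nondecreasing in $U\succeq0$ and in $V\succeq0$. I use this fact without comment.

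**Proof of Lemma 1:** (i) Put $Z=X-\Sigma$. Complementarity gives

$$-\langle\Delta Z,\Delta\Lambda\rangle=\langle Z,\tilde\Lambda\rangle+\langle\tilde Z,\Lambda\rangle\ge0.$$

Hence $-\langle\Delta X,\Delta\Lambda\rangle\ge-\langle\Delta\Sigma,\Delta\Lambda\rangle$. Substitute $\Lambda=X^{-1}-M$ on the left and $\Lambda=\Sigma^{-1}-\Theta$ on the right.

(ii) For any $X,\Theta\succeq0$, we have $\mathcal S(X,\Theta)=p(X\Theta)X$ whenever the polynomial $p$ agrees with $f$ on the eigenvalues of $X\Theta$. For $X\succ0$ and $N=X^{1/2}\Theta X^{1/2}$, it follows that $\mathcal S(\Theta,X)=X^{-1/2}Nf(N)X^{-1/2}$. With the stated $\Sigma$ and $M$,

$$X^{1/2}(X^{-1}-M)X^{1/2}=I-Nf(N),\qquad X^{1/2}(\Sigma^{-1}-\Theta)X^{1/2}=f(N)^{-1}-N.$$

Both equal the positive part $(I-N)_+$. Also $0\prec f(N)\preceq I$ and $(I-N)_+(I-f(N))=0$. So the quadruple is complementary. Conversely, (3) with $\Delta X=\Delta\Theta=0$ shows that $(X,\Theta)$ determines $\Sigma$, and hence $\Lambda$ and $M$.

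(iii) For any matrix $U$ and any $Y,B\succeq0$, the polynomial formula gives

$$\mathcal S(UYU',B)=U\mathcal S(Y,U'BU)U',\qquad U'\mathcal S(B,UYU')U=\mathcal S(U'BU,Y). \tag{A.1}$$

Let the columns of $U$ be an orthonormal basis of the common range of $\Theta$ and $\tilde\Theta$. By (A.1) and (ii), the quadruple $(U'\Theta U,U'MU,U'XU,U'\Sigma U)$ is complementary, as is its counterpart with tildes. Thus (3) gives

$$D[\Theta]+\langle\Delta\Theta,\Delta\Sigma\rangle\ge D[M]+\langle\Delta M,\Delta X\rangle.$$

Add this to (3) for the original quadruples. Q.E.D.

The next lemma concerns the prediction step. Its convexity statement is known; see MWY's Lemma 2.

**Lemma 2** *Let $K$ have full row rank, and put $\psi(B)=\log\det(KBK')-\log\det B$ for $B\succ0$.*

*(i) We have $K'(KBK')^{-1}K\preceq B^{-1}$, and $\psi$ is convex.*

*(ii) If $B,\tilde B\succeq cI\succ0$, $X=KBK'$, and $\tilde X=K\tilde BK'$, then*

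$$D[B]-D[X]\ge c^2\big\|K'\Delta(X^{-1})K-\Delta(B^{-1})\big\|^2.$$

*(iii) Let $X=A\Sigma A'+W$ and $\tilde X=A\tilde\Sigma A'+W$ with $\Sigma,\tilde\Sigma\succ0$. Then $D[X]\le qD[\Sigma]$, where $q$ is the largest eigenvalue of $I-\tilde X^{-1}W$.*

**Proof:** (i) Put $N=K'(KBK')^{-1}K$. Then $B^{1/2}NB^{1/2}$ is an orthogonal projection, so $N\preceq B^{-1}$. The second derivative of $\psi$ in direction $H$ is $\operatorname{tr}(HB^{-1}HB^{-1})-\operatorname{tr}(HNHN)\ge0$.

(ii) Let $\mathcal H$ be the average Hessian of $\psi$ on the segment between $\tilde B$ and $B$. It is a self-adjoint operator with spectrum in $[0,c^{-2}]$, and

$$\mathcal H\Delta B=\Delta\nabla\psi=K'\Delta(X^{-1})K-\Delta(B^{-1}).$$

Hence $D[B]-D[X]=\langle\Delta B,\mathcal H\Delta B\rangle\ge c^2\|\mathcal H\Delta B\|^2$.

(iii) The matrices $\tilde\Sigma A'\tilde X^{-1}A$ and $\tilde X^{-1}A\tilde\Sigma A'=I-\tilde X^{-1}W$ have the same eigenvalues. Thus $A'\tilde X^{-1}A\preceq q\tilde\Sigma^{-1}$, and likewise $A'X^{-1}A\preceq\Sigma^{-1}$. Therefore

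$$D[X]=\operatorname{tr}\big(\Delta\Sigma\,A'X^{-1}A\,\Delta\Sigma\,A'\tilde X^{-1}A\big)\le qD[\Sigma].$$

Q.E.D.

Take $K=[A,\ W^{1/2}]$ and $B=\operatorname{diag}(\Sigma,I)$ in (i). This shows that $\psi_A(\Sigma)=\log\det(A\Sigma A'+W)-\log\det\Sigma$ is convex, and that

$$(A\xi+W^{1/2}w)^\dagger(A\Sigma A'+W)^{-1}(A\xi+W^{1/2}w)\le\xi^\dagger\Sigma^{-1}\xi+|w|^2. \tag{A.2}$$

**Proof of Proposition 1:** Period costs are nonnegative. The policy $\Sigma_t=\gamma X_t$ with small $\gamma>0$ keeps them bounded, so $\mathcal V$ is finite.

Feasible paths correspond to arbitrary sequences $\Phi_t\succeq0$. By completing the square,

$$(X^{-1}+\Phi)^{-1}=\min_L\big[(I-L\Phi^{1/2})X(I-L\Phi^{1/2})'+LL'\big]$$

in the semidefinite order. The left side is therefore concave and nondecreasing in $X$, a standard property of the Kalman filter. For fixed $\{\Phi_t\}$, induction shows that $X_t$, $\Sigma_t$, and the period cost

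$$\operatorname{tr}(\Omega\Sigma_t)+\log\det\big(I+\Phi_t^{1/2}X_t\Phi_t^{1/2}\big)$$

are concave and nondecreasing in $X_0$. Sums and infima preserve both properties, so $\mathcal V$ has them.

The cost through date $k$, less $\log\det X_0$, equals

$$\sum_{t<k}\beta^t\big[\operatorname{tr}(\Omega\Sigma_t)+\beta\psi_A(\Sigma_t)-(1-\beta)\log\det\Sigma_t\big]+\beta^k\big[\operatorname{tr}(\Omega\Sigma_k)-\log\det\Sigma_k\big].$$

This expression is convex, as is its limit in $k$. The constraints are jointly convex in $(X_0,\{\Sigma_t\})$, so $J=\mathcal V-\log\det$ is convex. A supergradient of $\mathcal V$ and a subgradient of $J$ now place $\mathcal V$ between two smooth functions that touch at any given point. Hence $\mathcal V$ is differentiable.

Let $\mathcal V_+$ be the continuation value, which equals $\mathcal V$ if $T=\infty$ and zero if $T=0$. Put $J_+=\mathcal V_+-\log\det$. The Bellman equation is

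$$J(X)=\min_{0\prec\Sigma\preceq X}G(\Sigma),\qquad G(\Sigma)=\operatorname{tr}(\Omega\Sigma)-\log\det\Sigma+\beta\mathcal V_+(A\Sigma A'+W).$$

The minimum is attained because $G\ge-\log\det$. The minimizer is unique because

$$G(\Sigma)+(1-\beta)\log\det\Sigma=\operatorname{tr}(\Omega\Sigma)+\beta\psi_A(\Sigma)+\beta J_+(A\Sigma A'+W) \tag{A.3}$$

is convex. Since continuation values are nonnegative, the path of successive minimizers is optimal. Every optimal path must coincide with it.

Let $\Sigma$ be the minimizer at $X$. Put $M=\nabla\mathcal V(X)\succeq0$ and $\Lambda=-\nabla J(X)=X^{-1}-M$. The Bellman equation shows that $J$ is nonincreasing, so $\Lambda\succeq0$. For small symmetric $H$, we have $J(X+H)\le G(\Sigma+H)$, with equality at $H=0$. Thus $\nabla G(\Sigma)=-\Lambda$, that is,

$$\Sigma^{-1}-\Lambda=\Omega+\beta A'\,\nabla\mathcal V_+(A\Sigma A'+W)\,A.$$

Finally, $X-\Sigma$ is a feasible direction at $\Sigma$, so $\langle\Lambda,X-\Sigma\rangle\le0$. Both matrices are positive semidefinite, so equality holds. This proves (4). Q.E.D.

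I next record three facts about $\mathcal R$. The last two use that generalized eigenvectors of a matrix and of its transpose are orthogonal when their eigenvalues have different moduli.

**(R1)** By construction, $A\mathcal R+\operatorname{range}W=\mathcal R$. Hence $AE=E\bar A$, $W=E\bar WE'$, and $\bar A\bar A'+\bar W\succ0$.

**(R2)** If $\bar A'v=\mu v$, $\bar Wv=0$, and $v\ne0$, then $|\mu|>1$. Otherwise $v$ would be orthogonal to both the reachable and the explosive subspace of $(\bar A,\bar W)$, which together span the whole space.

**(R3)** Under Assumption 2, $A'$ is stable on its invariant subspace $\mathcal R^\perp$. Indeed, an eigenvector there has $Wv=0$, so $|\mu|\ne1$. If $|\mu|>1$, it would be orthogonal to all generalized eigenvectors of $A$, which is impossible. It follows that $\mathcal R$ and the stable subspace of $A$ together span $\mathbb R^n$.

**Lemma 3** *Along any infinite-horizon optimal path, the following hold.*

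*(i) For all $t,k\ge0$, we have $\Theta_t\preceq\Omega_k+\beta^k\Sigma_t^{-1}$, where $\Omega_k=\sum_{j<k}\beta^j(A')^j\Omega A^j$.*

*(ii) For each $\gamma>1$ there is $c_\gamma$ such that, whenever $\xi_s=A\xi_{s-1}+W^{1/2}w_s$ for $1\le s\le t$ and $w_0=0$,*

$$\xi_t^\dagger\Sigma_t^{-1}\xi_t\le\gamma^{t+1}\xi_0^\dagger X_0^{-1}\xi_0+\sum_{s=0}^t\gamma^{t-s+1}\big(|w_s|^2+c_\gamma|\xi_s|^2\big).$$

*(iii) Under Assumption 1, $X_t$ is bounded by a constant independent of $\beta$.*

*(iv) Under Assumption 2, the sequences $E'\Sigma_t^{-1}E$, $\Theta_t$, $M_t$, and $\Phi_t$ are bounded.*

**Proof:** By (4), $\Omega\preceq\Theta_t=M_t+\Phi_t\preceq\Sigma_t^{-1}$.

(i) The case $k=0$ has just been noted. If the claim holds for $k$ at all dates, then

$$M_{t+1}\preceq\Omega_k+\beta^k(X_{t+1}^{-1}+\Phi_{t+1})-\Phi_{t+1}\preceq\Omega_k+\beta^kX_{t+1}^{-1}.$$

Substitute this in (4) and use $A'X_{t+1}^{-1}A\preceq\Sigma_t^{-1}$.

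(ii) Choose $k$ with $(1-\beta^k)^{-1}\le\gamma$. From $\Sigma_s^{-1}\preceq X_s^{-1}+\Theta_s$ and (i), we get $\Sigma_s^{-1}\preceq\gamma(X_s^{-1}+c_\gamma I)$ with $c_\gamma=\|\Omega_k\|$. Combine this with (A.2) and iterate.

(iii) By the Hautus test for detectability, Assumption 1 provides $L$ such that $A_L=A-L\Omega^{1/2}$ is stable. Since $\Omega^{1/2}\Sigma_t\Omega^{1/2}\preceq I$, for every $\eta>0$,

$$X_{t+1}\preceq(1+\eta)A_LX_tA_L'+(1+\eta^{-1})LL'+W.$$

Choose $\eta$ so that $\sqrt{1+\eta}\,A_L$ is stable.

(iv) The vectors $\xi$ with $\sup_t\xi'\Sigma_t^{-1}\xi<\infty$ form a subspace. It contains $\xi=A^jW^{1/2}w$: for $t>j$, apply (ii) with $\xi_0=0$, $w_{t-j}=w$, and all other $w_s=0$. It also contains every $\xi$ in the explosive subspace: take $w_s=0$ and $\xi_s=A^{s-t}\xi$, inverting $A$ on that subspace, with $\gamma$ close to one. Hence it contains $\mathcal R$, and $E'\Sigma_t^{-1}E$ is bounded.

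Consequently $\xi'\Theta_t\xi$ is bounded for $\xi\in\mathcal R$. For $\xi$ in the stable subspace, letting $k\to\infty$ in (i) gives $\xi'\Theta_t\xi\le\sum_j|\Omega^{1/2}A^j\xi|^2<\infty$. By (R3), $\Theta_t$ is bounded. So are its positive semidefinite summands $M_t$ and $\Phi_t$. Q.E.D.

**Proof of Proposition 2:** I first show that (b) implies (a). Fix two optimal paths. Below, $C$ denotes a constant and $\varepsilon_t$ a sequence of the form $Cr^t$ with $0<r<1$. Both may change from line to line and depend on the two paths. Write $a_t\approx b_t$ if $\|a_t-b_t\|\le\varepsilon_t$.

*Step 1: Reduction to $\mathcal R$.* For $\xi\in\mathcal R^\perp$, iterating $X_{t+1}\preceq AX_tA'+W$ and using (R3) gives $\xi'X_t\xi\le\xi'A^tX_0(A')^t\xi\approx0$. Since $X_t$ is bounded, the Cauchy–Schwarz inequality gives

$$B_t\approx E\bar B_tE'\quad\text{whenever }0\preceq B_t\preceq X_t. \tag{A.4}$$

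If $\mathcal R=\{0\}$, this proves (a). Otherwise define, on each path,

$$\hat\Sigma_t=\mathcal S(\bar X_t,\bar\Theta_t),\qquad\hat M_t=\mathcal S(\bar\Theta_t,\bar X_t),\qquad\hat X_{t+1}=\bar A\hat\Sigma_t\bar A'+\bar W.$$

The square root is Hölder continuous with exponent $1/2$ on positive semidefinite matrices. A Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm. (For both facts see Bhatia (1997).) Thus $\mathcal S$ is Hölder continuous on bounded sets. Lemma 3, (A.1), (A.4), and (R1) then yield

$$\hat\Sigma_t\approx\bar\Sigma_t,\qquad\hat M_t\approx\bar M_t,\qquad\hat X_{t+1}\approx\bar X_{t+1},\qquad\hat\Sigma_t^{-1}-\bar X_t^{-1}=\bar\Theta_t-\hat M_t\approx\bar\Phi_t. \tag{A.5}$$

Lemma 2(i) with $K=E'$ gives $\bar B^{-1}\preceq E'B^{-1}E$ for $B\succ0$. Hence $\bar\Sigma_t^{-1}$ and $\bar X_t^{-1}$ are bounded, and so is $\hat\Sigma_t^{-1}$ by (A.5). By (R1), $\hat X_{t+1}^{-1}$ is bounded as well. The matrices $\bar X_t,\bar\Sigma_t,\hat\Sigma_t,\hat X_{t+1}$ therefore lie in a compact set of positive definite matrices. Inversion and $D$ are Lipschitz on that set.

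*Step 2: The quantity $y_t$ controls the difference in signals.* Fix $t$. For $Y\succ0$, put $\sigma(Y)=(Y^{-1}+\Phi_t)^{-1}$. The cost of using signal $\Phi_t$ at prior $Y$ and continuing optimally is

$$Q(Y)=\operatorname{tr}(\Omega\sigma(Y))+\log\det\big(I+\Phi_t^{1/2}Y\Phi_t^{1/2}\big)+\beta\mathcal V(A\sigma(Y)A'+W).$$

By the proof of Proposition 1, $Q$ is concave and differentiable. Also $Q\ge\mathcal V$, with equality at $X_t$, so $\nabla Q(X_t)=M_t$. Concavity of $Q$ and of $\mathcal V$ gives

$$Q(\tilde X_t)\le\mathcal V(X_t)-\langle M_t,\Delta X_t\rangle\le\mathcal V(\tilde X_t)+y_t.$$

With $\Sigma_t^\circ=\sigma(\tilde X_t)$, this says $G(\Sigma_t^\circ)-G(\tilde\Sigma_t)\le y_t$.

Choose $b$ with $\tilde X_t\preceq bI$ for all $t$. By (A.3), $G$ is strongly convex with modulus $(1-\beta)/b^2$ on $\{0\prec\Sigma\preceq\tilde X_t\}$. Its minimizer there is $\tilde\Sigma_t$, so $\|\tilde\Sigma_t-\Sigma_t^\circ\|^2\le Cy_t$. By (A.4) for the second path,

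$$\tilde\Sigma_t-\Sigma_t^\circ=\Sigma_t^\circ\,\Delta\Phi_t\,\tilde\Sigma_t\approx E\,(E'\Sigma_t^\circ E)\,\Delta\bar\Phi_t\,(E'\tilde\Sigma_tE)\,E'.$$

Both factors in parentheses have bounded inverses. For the first, use $(E'\Sigma_t^\circ E)^{-1}\preceq E'(\tilde X_t^{-1}+\Phi_t)E$ and Lemma 3(iv). Therefore

$$\|\Delta\bar\Phi_t\|^2\le Cy_t+\varepsilon_t. \tag{A.6}$$

*Step 3: Summing the Lyapunov inequality.* Put

$$H_t=\Delta(\bar X_t^{-1}),\qquad\bar u_t=D[\bar X_t]-y_t,\qquad e_t=D[\hat\Sigma_t]-D[\hat X_{t+1}]\ge0.$$

Apply (3) to the quadruples $(\bar X_t,\hat\Sigma_t,\bar\Theta_t,\hat M_t)$ of the two paths. By (A.4) and (A.5),

$$\langle\Delta\bar X_t,\Delta\hat M_t\rangle\approx-y_t,\qquad\langle\Delta\hat\Sigma_t,\Delta\bar\Theta_t\rangle\approx-\beta y_{t+1},\qquad D[\hat X_{t+1}]\approx D[\bar X_{t+1}].$$

Hence

$$\bar u_t\ge e_t+D[\bar X_{t+1}]-\beta y_{t+1}-\varepsilon_t.$$

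This has two consequences. First, $\bar u_t\ge\beta\bar u_{t+1}-\varepsilon_t$. Since $\bar u_t$ is bounded, iterating forward gives $\bar u_t\ge-\varepsilon_t$. Second,

$$\bar u_t-\bar u_{t+1}\ge e_t+(1-\beta)y_{t+1}-\varepsilon_t.$$

Sum over $t\ge s$ and use $y_s\ge0$ to obtain

$$\sum_{t\ge s}\big[e_t+(1-\beta)y_t\big]\le D[\bar X_s]+\varepsilon_s\le C\|H_s\|^2+\varepsilon_s. \tag{A.7}$$

*Step 4: An approximate linear recursion.* Apply Lemma 2(ii) with $K=[\bar A,\ \bar W^{1/2}]$ and $B=\operatorname{diag}(\hat\Sigma_t,I)$. It gives

$$\big\|K'\Delta(\hat X_{t+1}^{-1})K-\operatorname{diag}\big(\Delta(\hat\Sigma_t^{-1}),0\big)\big\|^2\le Ce_t.$$

By (A.5), the upper left block is $\approx\bar A'H_{t+1}\bar A-H_t-\Delta\bar\Phi_t$. The lower block row is $\approx\bar W^{1/2}H_{t+1}K$, and $K$ has a right inverse. With (A.6), we obtain

$$\|H_t-\bar A'H_{t+1}\bar A\|^2+\|\bar W^{1/2}H_{t+1}\|^2\le C(e_t+y_t)+\varepsilon_t. \tag{A.8}$$

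*Step 5: The recursion has no undamped mode.* For $|z|=1$, I claim that the map

$$H\mapsto\big(H-z\bar A'H\bar A,\ \bar W^{1/2}H\big)$$

is injective on complex matrices with $H'=H$. Suppose $H\ne0$ is in its kernel, and let $\mathcal C$ be the column space of $H$. Then $\mathcal C\subseteq\bar A'\mathcal C$, so the two spaces are equal by dimension. Also $\bar W$ vanishes on $\mathcal C$.

Let the columns of $U$ be a basis of $\mathcal C$. Write $H=UNU'$ with $N$ invertible, and $\bar A'U=UR$. Then $N=zRNR'$, so $|\det R|=1$. But every eigenvalue of $R$ has modulus above one by (R2). This contradiction proves the claim.

By compactness, these maps are bounded below uniformly on the unit circle. Parseval's identity then gives, for every finitely supported sequence $(N_t)_{t\in\mathbb Z}$ of symmetric matrices,

$$\sum_t\|N_t\|^2\le C\sum_t\Big(\|N_t-\bar A'N_{t+1}\bar A\|^2+\|\bar W^{1/2}N_{t+1}\|^2\Big).$$

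Take $N_t=H_t$ for $s\le t\le k$ and $N_t=0$ otherwise. By (A.7) and (A.8),

$$\sum_{t=s}^k\|H_t\|^2\le C\|H_s\|^2+C\|H_k\|^2+\varepsilon_s. \tag{A.9}$$

*Step 6: Geometric convergence.* This step is a standard argument in the spirit of Datko (1972). Since $H_k$ is bounded, (A.9) shows that $\tau_s=\sum_{t\ge s}\|H_t\|^2$ is finite. Thus $H_k\to0$. Letting $k\to\infty$ gives $\tau_s\le C(\tau_s-\tau_{s+1})+\varepsilon_s$, where we may take $C>1$. Therefore

$$\tau_{s+1}\le(1-1/C)\tau_s+\varepsilon_s,$$

and $H_t\approx0$. Then (A.7) and (A.6) give $\Delta\bar\Phi_t\approx0$, and (A.5) and (A.4) give $\Delta\Sigma_t\approx0$.

So any two optimal paths approach each other geometrically. The shift $\{\Sigma_{t+1}\}$ of an optimal path is optimal from $X_1$. Hence $\Sigma_{t+1}\approx\Sigma_t$, and $\Sigma_t$ converges geometrically. The limit $\Sigma^*$ is the same for all paths. It has range $\mathcal R$ by Step 1, and so does $X^*$ by (R1).

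*Necessity of Assumption 1.* Let $Av=\mu v$, $|\mu|\ge1$, $\Omega v=0$, and $|v|=1$. Letting $k\to\infty$ in Lemma 3(i) gives $\Theta_tv=0$, so $\Phi_tv=0$. By (A.2),

$$v^\dagger\Sigma_{t+1}^{-1}v=v^\dagger X_{t+1}^{-1}v\le v^\dagger\Sigma_t^{-1}v.$$

Starting from $X_0=aI$, we get $v^\dagger\Sigma_tv\ge(v^\dagger\Sigma_t^{-1}v)^{-1}\ge a$ for all $t$. Since $a$ is arbitrary, there is no common limit.

*Necessity of Assumption 2.* Let $A'v=\mu v$, $|\mu|=1$, $Wv=0$, and $v\ne0$. Then $v^\dagger X_{t+1}v=v^\dagger\Sigma_tv\le v^\dagger X_tv$. Since $X_0$ can be arbitrarily small, a common limit must satisfy $v^\dagger\Sigma^*v=0$.

Choose a generalized eigenvector $\xi_0$ of $A$ for the eigenvalue $1/\mu$ with $v^\dagger\xi_0=1$. One exists because $v$ is orthogonal to all the other generalized eigenspaces. The vectors $\xi_t=A^t\xi_0$ grow at most polynomially, and $|v^\dagger\xi_t|=1$. By Lemma 3(ii), for every $\gamma>1$ there is $C_\gamma$ with $\xi_t^\dagger\Sigma_t^{-1}\xi_t\le C_\gamma\gamma^t$. The Cauchy–Schwarz inequality gives $v^\dagger\Sigma_tv\ge\gamma^{-t}/C_\gamma$. This rules out geometric convergence to zero. Q.E.D.

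**Proof of Proposition 3:** Assume $\mathcal R\ne\{0\}$, since otherwise there is nothing to prove. Call Problem 1 with data $(\bar A,\bar W,\bar\Omega)$ the reduced problem. It satisfies (1) by (R1), Assumption 2 by (R2), and Assumption 1 because $AE=E\bar A$.

(i) In the reduced problem, a constant feasible path that satisfies (4) with bounded $M_t$ is optimal. To see this, compare it with the optimal path from the same prior. Then $u_0=0$, and $u_t$ is bounded below by Lemma 3. Iterating (5) gives $\sum_t\beta^tD[\Sigma_t]\le0$, so the two paths coincide.

Now take an optimal path of the original problem. By a diagonal argument, there are dates $t_k\to\infty$ along which $(\bar\Theta_{t_k+j},\bar M_{t_k+j})$ converges for every $j\ge0$. By (A.5), (R1), and continuity of $\mathcal S$, the limits are bounded multipliers satisfying (4) for the constant path $(\bar X^*,\bar\Sigma^*)$ of the reduced problem. That path is therefore optimal. Proposition 1 supplies constant multipliers $(\Theta^*,M^*)$ for it, and $(\bar X^*,\Theta^*)$ is a fixed point of $\mathbf T$.

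Conversely, any fixed point gives a constant feasible path satisfying (4), which is optimal. By Proposition 2, the reduced problem has only one constant optimal path.

(ii) Let $\mathcal O=\sum_{j\ge0}\operatorname{range}\big((\bar A')^j\bar\Omega\big)$. Since $\mathcal S(\Theta,X)$ has the same range as $\Theta$, the second component of $z_k$ has range $\sum_{j\le k}\operatorname{range}\big((\bar A')^j\bar\Omega\big)$. This equals $\mathcal O$ for $k\ge n$. The fixed-point equation shows that the range of $\Theta^*$ contains $\mathcal O$. Lemma 3(i) shows that $\Theta^*$ vanishes on $\mathcal O^\perp$, so its range is exactly $\mathcal O$.

Let $\mathcal Z$ be the convex set of pairs in which $X\succ0$ and $\Theta\succeq0$ has range $\mathcal O$. The map $\mathbf T$ is continuous and sends $\mathcal Z$ into itself. On $\mathcal Z$, the function

$$\mathcal E(X,\Theta)=D(X,\bar X^*)+D(\Theta,\Theta^*)$$

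is continuous and strictly convex, and its sublevel sets are compact. Put $\Sigma=\mathcal S(X,\Theta)$ and $M=\mathcal S(\Theta,X)$. By (2) and Lemma 1(iii),

$$\mathcal E(\mathbf T(X,\Theta))\le D(\Sigma,\bar\Sigma^*)+D(M,M^*)\le\mathcal E(X,\Theta). \tag{A.10}$$

For $\alpha<1$, I use the familiar Krasnoselskii–Mann averaging argument. By strict convexity, one step strictly lowers $\mathcal E$ except at fixed points. The sequence $\mathcal E(z_k)$, $k\ge n$, decreases to a limit, so by continuity every cluster point of $z_k$ is a fixed point. Compactness and (i) give $\mathcal S(z_k)\to\bar\Sigma^*$.

If $W\succ0$ and $\alpha=1$, Lemma 2(iii) sharpens (A.10) to

$$\mathcal E(z_{k+1})\le\mathcal E(z_k)-(1-q)D(\mathcal S(z_k),\Sigma^*),\qquad k\ge n,$$

with $q<1$. The last terms are summable, so they tend to zero. Q.E.D.

**Proof of Proposition 4:** Here $\mathcal R=\mathbb R^n$, and the constant path $(X^*,\Sigma^*)$ is optimal by the preceding proof.

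(i) Compare any optimal path with this one. Since $y_{t+1},u_{t+1}\ge0$, Lemma 2(iii) gives $0\le y_{t+1}\le D[X_{t+1}]\le qD[\Sigma_t]$. By (5),

$$u_{t+1}\le q\big(D[\Sigma_t]-\beta y_{t+1}\big)\le qu_t,\qquad u_t\ge(1-\beta q)D[\Sigma_t].$$

Since $u_0\le D(X_0,X^*)$, the bound follows.

(ii) Problem (6) is convex, and a small multiple of $I$ is strictly feasible. Hence there is a Kuhn–Tucker multiplier $\Lambda^g\succeq0$. Put $X^g=A\Sigma^gA'+W$ and $M^g=(X^g)^{-1}-\Lambda^g$. The optimality conditions say that $(X^g,\Sigma^g,\Theta^g,M^g)$ is complementary, where

$$\Theta^g=\Omega+(1-\beta)A'PA+A'M^gA.$$

Let $\Delta$ denote steady state minus golden rule. Then $\Delta\Theta=A'\Delta M\,A-(1-\beta)A'(M^*+P)A$. Inequality (3) and Lemma 2(iii) give

$$(1-q)D[\Sigma]\le D[\Sigma]-D[X]\le(1-\beta)\langle\Delta X,M^*+P\rangle.$$

Put $R=(X^*)^{-1/2}X^g(X^*)^{-1/2}$ and $N=(X^*)^{1/2}(M^*+P)(X^*)^{1/2}\succeq0$. Since $(1-r)^2\le(1-r)^2/r$ for $0<r\le1$,

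$$\langle\Delta X,M^*+P\rangle=\langle I-R,N\rangle\le\|(I-R)_+\|\,\|N\|\le\sqrt{D[X]}\,\|N\|\le\sqrt{qD[\Sigma]}\,\|N\|.$$

Finally, $0\preceq M^*\preceq(X^*)^{-1}$ gives $\|N\|\le\sqrt n+\|(X^*)^{1/2}P(X^*)^{1/2}\|$.

(iii) Lemma 3(iii) with $X_0=I$ gives $X^*\preceq bW$ for some $b$ independent of $\beta$. Hence $1-q\ge1/b$. Q.E.D.

**Proof of Proposition 5:** Let tildes mark the infinite-horizon path. Since $u_0=0$, iterating (5) gives

$$(1-\beta)\sum_{t=0}^T\beta^tD[\Sigma_t]\le-\beta^{T+1}u_{T+1}.$$

Let the $r_i$ be the eigenvalues of $\tilde X_{T+1}^{-1}X_{T+1}$. Since $M_{T+1}=0$ and $0\preceq\tilde M_{T+1}\preceq\tilde X_{T+1}^{-1}$,

$$-u_{T+1}=\langle\Delta X_{T+1},\tilde M_{T+1}\rangle-D[X_{T+1}]\le\sum_i\Big[(r_i-1)_+-\frac{(r_i-1)^2}{r_i}\Big]\le n.$$

The last step holds because each summand is nonpositive if $r_i\le1$ and equals $1-1/r_i$ otherwise. Q.E.D.

## References

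Afrouzi, Hassan, and Choongryul Yang, 2021, Dynamic Rational Inattention and the Phillips Curve, CESifo Working Paper 8840.

Bhatia, Rajendra, 1997, *Matrix Analysis*, Springer.

Boldrin, Michele, and Luigi Montrucchio, 1986, On the Indeterminacy of Capital Accumulation Paths, *Journal of Economic Theory* 40, 26–39.

Bougerol, Philippe, 1993, Kalman Filtering with Random Coefficients and Contractions, *SIAM Journal on Control and Optimization* 31, 942–959.

Brock, William A., and José A. Scheinkman, 1976, Global Asymptotic Stability of Optimal Control Systems with Applications to the Theory of Economic Growth, *Journal of Economic Theory* 12, 164–190.

Cass, David, and Karl Shell, 1976, The Structure and Stability of Competitive Dynamical Systems, *Journal of Economic Theory* 12, 31–70.

Cover, Thomas M., and Joy A. Thomas, 2006, *Elements of Information Theory*, 2nd edition, Wiley.

Datko, Richard, 1972, Uniform Asymptotic Stability of Evolutionary Processes in a Banach Space, *SIAM Journal on Mathematical Analysis* 3, 428–445.

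Davies, Benjamin, 2026, Persistence, Patience and Costly Information Acquisition, arXiv:2603.11453.

de Souza, Carlos E., Michel R. Gevers, and Graham C. Goodwin, 1986, Riccati Equations in Optimal Filtering of Nonstabilizable Systems Having Singular State Transition Matrices, *IEEE Transactions on Automatic Control* 31, 831–838.

Jurado, Kyle, 2023, Rational Inattention in the Frequency Domain, *Journal of Economic Theory* 208, 105604.

Maćkowiak, Bartosz, Filip Matějka, and Mirko Wiederholt, 2018, Dynamic Rational Inattention: Analytical Results, *Journal of Economic Theory* 176, 650–692.

Miao, Jianjun, Jieran Wu, and Eric R. Young, 2020, Multivariate Rational Inattention, working paper, February version.

Miao, Jianjun, Jieran Wu, and Eric R. Young, 2022, Multivariate Rational Inattention, *Econometrica* 90, 907–945.

Montrucchio, Luigi, 1995, A New Turnpike Theorem for Discounted Programs, *Economic Theory* 5, 371–382.

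Sims, Christopher A., 2003, Implications of Rational Inattention, *Journal of Monetary Economics* 50, 665–690.

Sims, Christopher A., 2011, Rational Inattention and Monetary Economics, in *Handbook of Monetary Economics*, Vol. 3A, North-Holland.

Stavrou, Photios A., Takashi Tanaka, and Sekhar Tatikonda, 2017, The Time-Invariant Multidimensional Gaussian Sequential Rate-Distortion Problem Revisited, arXiv:1711.09853.

Tanaka, Takashi, Kwang-Ki K. Kim, Pablo A. Parrilo, and Sanjoy K. Mitter, 2017, Semidefinite Programming Approach to Gaussian Sequential Rate-Distortion Trade-Offs, *IEEE Transactions on Automatic Control* 62, 1896–1910.
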